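# Data Mixing Induces Phase Transitions for Dependent Facts and a True Jump for Multi-Hop Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu, Lyu, Li and Zhang (2025) proved that an optimal learner of bounded capacity ignores a knowledge-dense dataset below one model size and masters it above another. Their facts are independent, equally frequent and absent from the web data, and their two sizes differ by at least the entropy of the dataset. We strengthen this theorem in two ways. (1) We find the threshold of every fact when frequencies are arbitrary, domains overlap and facts can be deduced from one another. The result is exact for matroidal dependence, which we show is necessary for an all-or-nothing law. It holds asymptotically for every fixed set of multi-hop question types over random bijective relations. (2) For balanced multi-hop data, we prove that partial knowledge costs strictly more than its share of bits. Near-optimal models therefore know almost everything or almost nothing. Under a hard bit budget and slowly varying web frequencies, the transition window collapses to an explicit point.

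## 1 Introduction

Language models learn many facts from small curated datasets that are diluted in web text. Gu et al. (2025) observed that such facts are acquired abruptly as the model size or the mixing ratio grows. Their main result, Theorem 4.3, explains this through capacity allocation. An optimal learner of capacity $M$ learns none of the facts if $M\le M_0^-$ and all of them if $M\ge M_0^++H_{\rm tot}$. Here $H_{\rm tot}$ is the entropy of the facts, and $M_0^\pm$ mark where one more bit spent on the web is worth as much as one bit spent on a fact.

Two questions remain. Real facts recur across domains and imply one another, so *where is the threshold of a fact that can be deduced from others?* The theorem also leaves a window as wide as the dataset, so *is the transition ever a jump?*

**Result 1: Phase Transitions for Dependent Facts (Theorem 2.5).** Each fact has an *effective frequency*, computed by a concave program, which determines its threshold. The theorem contains that of Gu et al. and also covers approximately optimal learners. In their setting with a power-law web loss, it shows that acquisition is linear across the window, so that window cannot be narrowed.

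**Result 2: A Zero–One Law for Individual Models (Theorem 3.2, Corollary 3.3).** For balanced multi-hop data, acquiring a fraction $t$ of the knowledge takes at least a fraction $t+c_*t(1-t)$ of its bits, with $c_*>0$. Intermediate performance of a near-optimal learner is only an average over models that know almost everything and models that know almost nothing.

**Result 3: A Discontinuous Transition (Theorem 3.4).** For models stored in $M$ bits, acquisition of balanced multi-hop data jumps from $0$ to $1$ at a single critical mixing ratio, which we determine.

**Takeaways.**

1. The raw frequency of a fact can greatly overestimate the model size needed to learn it.
2. Competition for capacity delays acquisition. Composition of facts makes it discontinuous.

## 2 Theoretical Analysis

### 2.1 High-Level Intuition

Dependent facts share their storage cost. Once this cost is divided correctly among them, the learner again faces a fractional knapsack problem. Independent facts can be packed a few at a time. Multi-hop facts cannot, because any part of a random knowledge graph is crossed by many paths that leave it.

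### 2.2 Problem Formulation

**Data distribution.** The vocabulary is finite, and logarithms are in base 2. A *fact* is a set of contexts with a common target token, and different facts have disjoint contexts. Facts are grouped into *items* $1,\dots,K$. Let $y_i$ list the targets of item $i$, and write $y_S=(y_i)_{i\in S}$. The prior of $\xi=y_{[K]}$ is arbitrary.

Each fact of item $i$ occurs with probability $f_i>0$. This probability is summed over all domains of the mixture, so domains may share facts. The remaining contexts form the *background*, whose random distribution is $\zeta$. Put $\theta=(\xi,\zeta)$ and $J=I(\xi;\zeta)$.

**Learners.** As in Gu et al., a learner maps $\theta$, possibly at random, to a predictor $h$. Its expected loss is
$$\sum_i f_i\ell_i+\mathcal L_{\rm bg},$$
where $\ell_i$ is the expected cross-entropy summed over the facts of item $i$ and $\mathcal L_{\rm bg}$ is the contribution of the background. Let $F(M)$ be the infimum of the loss subject to $I(h;\theta)\le M$. A learner obeying this constraint is *$\varepsilon$-optimal* if its loss is at most $F(M)+\varepsilon$.

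Let $G(m)$ be the infimum of $\mathcal L_{\rm bg}$ subject to $I(h;\zeta)\le m$. It is non-increasing, and it is convex because learners can be mixed. It is continuous because $G(0)-G(m)\le m$ by data processing.

**Acquisition.** Let $c_i>0$ be the value of $\ell_i$ for a fixed blind guess. For an item consisting of one fact, the blind guess is the prior, so $c_i=H(y_i)$. The *acquisition* of item $i$ is $\kappa_i=1-\ell_i/c_i\le1$. We write $x^\pm=\max(\pm x,0)$ for acquisitions and other real quantities.

**Definition 2.1 (Regular Knowledge).** Take a loopless matroid on $[K]$ such that $c_i$ is constant on each circuit. Let $\rho(S)=\sum_{i\in B}c_i$ for any maximal independent $B\subseteq S$. The items are *$\Delta$-regular* for this matroid if $|H(y_S)-\rho(S)|\le\Delta$ for all $S$.

Independent facts are $0$-regular. So are nonzero linear forms of a uniform vector over a finite field. Every prior is regular for the matroid without circuits, with $\Delta=\sum_ic_i-H(\xi)$.

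**Multi-hop data.** There are $N$ entities and $R$ relations. The relations $\pi=(\pi_a)_a$ are independent uniform permutations of $[N]$. For a word $w$ in the free group $\mathbb F$ on the $R$ letters, let $xw$ be the entity reached from $x$ by following $w$ from left to right.

Fix a finite set $\mathcal W$ of nontrivial words. Item $w$ consists of the $N$ facts $(w,x)\mapsto xw$. The blind guess is uniform, so $c_w=N\log N$. Let $\operatorname{rk}(S)$ be the least rank of a subgroup of $\mathbb F$ containing $S$. All asymptotics are as $N\to\infty$.

**Proposition 2.2.** The function $\operatorname{rk}$ is the rank function of a loopless matroid on $\mathcal W$, and $H(y_S)=\operatorname{rk}(S)N\log N-O(N)$. Thus multi-hop data is $O(N)$-regular.

We claim no novelty for this proposition. An entropy bound for the same tuples appears in *Polymatroids on Free Groups* (arXiv:2612.51137, Theorem 3.43). Appendix D proves the form we use.

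### 2.3 Warmup: Sharing the Cost of Storage

**Definition 2.3 (Effective Frequency).** Choose a random basis $B$ of the matroid to maximize $\sum_if_ic_i\log\beta_i$, where $\beta_i=\mathbb P(i\in B)$. The optimal $\beta$ is positive and unique. The *effective frequency* and *shared cost* of item $i$ are
$$\phi_i=f_i/\beta_i\ge f_i,\qquad d_i=\beta_ic_i.$$

The vector $d$ is the lexicographically optimal base of Fujishige (1980). Its key property is the following.

**Lemma 2.4.** For every $t$, the set $S=\{i:\phi_i\ge t\}$ satisfies $\sum_{i\in S}d_i=\rho(S)$.

### 2.4 Data Mixing Induces Phase Transitions for Dependent Facts

Let $G'$ be the right derivative. For $t>0$, with $\sup\emptyset=0$, define
$$m_-(t)=\sup\{m\ge0:-G'(m)>t\},\qquad M_-(t)=m_-(t)+\rho(\{\phi>t\}),$$
$$m_+(t)=\inf\{m\ge0:-G'(m)<t\},\qquad M_+(t)=m_+(t)+\rho(\{\phi\ge t\}).$$

**Theorem 2.5 (Phase Transition in Effective Frequency).** Consider $\Delta$-regular items and an $\varepsilon$-optimal learner of capacity $M$. If $\Delta=J=\varepsilon=0$, then:

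1. $\kappa_i=0$ whenever $M\le M_-(\phi_i)$;
2. $\kappa_i=1$ whenever $M\ge M_+(\phi_i)$;
3. if $m_-(t)=m_+(t)$ and $M_-(t)<M<M_+(t)$, then $\sum_{\phi_i=t}d_i\kappa_i=M-M_-(t)$.

In general, let $M>\Delta$, $\eta=2\Delta+J$ and $0<s<t$. Then:

4. if $M-\Delta<M_-(t)$, then $\sum_{\phi_i\le s}d_i\kappa_i^+\le(\varepsilon+t\eta)/(t-s)$;
5. if $M-\Delta>M_+(s)$, then $\sum_{\phi_i\ge t}d_i(1-\kappa_i)\le(\varepsilon+s\eta)/(t-s)$.

In the setting and notation of Gu et al., $\phi_i=rp$, $\rho([K])=H_{\rm tot}$ and $G=(1-r)F_{\mathcal P_2}+\text{const}$. Parts 1 and 2 are then exactly their theorem.

For multi-hop data with fixed frequency ratios, take $J=\varepsilon=0$ and fix $u\in(0,1)$. Parts 4 and 5 give, for $M>\Delta=O(N)$ and every background,
$$\kappa_w\le O(1/\log N)\quad\text{if } M-\Delta<M_-((1+u)\phi_w),$$
$$\kappa_w\ge1-O(1/\log N)\quad\text{if } M-\Delta>M_+((1-u)\phi_w).$$

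Regularity is necessary for an exact law that holds for all mixtures. Below, $\lambda$ is the value of a bit spent on the background.

**Proposition 2.6.** Let every item be a single fact. Suppose that for every positive $f$ and all but finitely many $\lambda>0$, some minimizer of $\sum_if_i\ell_i+\lambda I(h;\xi)$ has all $\kappa_i\in\{0,1\}$. Then the facts are $0$-regular.

**Key Example: Multi-Hop Questions and a Power-Law Web.** Let $G(m)=\text{const}+(1-r)Am^{-\alpha}$ in the relevant range, so that $m_\pm(t)=((1-r)A\alpha/t)^{1/(\alpha+1)}$. Spread the mixing ratio $r$ evenly over the $R^k$ positive words of length $k$. Each fact has frequency $r/(NR^k)$, but its effective frequency is $r/(NR)$ by Lemma C.2. Raw frequency thus overestimates the onset by a factor $R^{(k-1)/(\alpha+1)}$.

**Overlapping Domains.** Suppose the web states the facts of relations $a$ and $b$ with frequency $f$, and a curated domain asks those of $ab$ with frequency $f'\le2f$. All three items have effective frequency $f+f'/2$. The threshold of the curated domain stays bounded as its mixing ratio tends to zero.

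## 3 Multi-Hop Knowledge Is Acquired in a Jump

Let $p$ be a fixed positive probability vector on $\mathcal W$. Fix a mixing ratio $r\in(0,1)$ and put $f_w=rp_w/N$.

**Definition 3.1 (Balanced Questions).** The pair $(\mathcal W,p)$ is *balanced* if $R\ge3$, the set $\mathcal W$ contains every letter $a$ and every $ab$ with $a\ne b$, and $p(S)<\operatorname{rk}(S)/R$ for all nonempty $S\subsetneq\mathcal W$.

For example, take all positive words of length at most $k$, where $k\ge2$, with any weights that depend only on length (Lemma C.2).

We now measure an individual model in the world on which it was trained. Its *realized acquisition* is the random variable
$$\hat\kappa=1-\frac1{N\log N}\sum_wp_w\sum_x\log\frac1{h(xw\mid w,x)}.$$

**Theorem 3.2 (Partial Knowledge Is Expensive).** For balanced $(\mathcal W,p)$ there is $c_*\in(0,1)$ such that, uniformly over all learners,
$$I(h;\pi)\ge\big(\mathbb E\,\gamma(\hat\kappa^+)-o(1)\big)RN\log N,\qquad\gamma(t)=t+c_*t(1-t).$$

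**Corollary 3.3 (Zero–One Law).** Mix balanced questions with any backgrounds independent of $\pi$. For any capacities and any $o(\log N)$-optimal learners, the distance from $\hat\kappa$ to $\{0,1\}$ tends to $0$ in probability.

A mutual information constraint limits only average storage. An actual model has a fixed number of bits, so we call a learner an *$M$-bit learner* if it outputs one of at most $2^M$ fixed predictors.

For these learners we specify the web. Fix an integer $L$ and a positive, continuous, non-increasing probability density $q$ on $[0,L]$. The web consists of $LN$ facts whose targets $\zeta_j$ are uniform on $[N]$, independent of each other and of $\pi$. The $j$-th fact has frequency $(1-r)\int_{(j-1)/N}^{j/N}q$.

**Theorem 3.4 (Discontinuous Phase Transition).** Mix balanced questions with this web. Let $M=\mu N\log N$, where $R<\mu<L$ and $q(\mu-R)\le(1+c_*)q(\mu)$. For $M$-bit learners whose loss is within $o(\log N)$ of the best $M$-bit loss,
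$$\hat\kappa\ \xrightarrow{\ \mathbb P\ }\ \begin{cases}0&\text{if }\ \frac r{1-r}<\int_{\mu-R}^{\mu}q,\\[3pt]1&\text{if }\ \frac r{1-r}>\int_{\mu-R}^{\mu}q.\end{cases}$$

**Key Example: A Zipf Web.** For $q(t)\propto(1+t)^{-\alpha-1}$, the condition on $q$ holds once $\mu/R$ exceeds a constant. This is the regime where the model is much larger than the curated dataset. The integral is strictly decreasing in $\mu$, so acquisition also jumps at a single model size. The window has shrunk from $H(\pi)\sim RN\log N$ to $o(H(\pi))$.

## 4 Discussions and Future Directions

**Which datasets jump?** Dependence alone is not enough. For $\mathcal W=\{a,b,ab\}$, a model can store $\pi_a$ on any set of entities and $\pi_b$ on its image. It then acquires knowledge in proportion to the bits it spends. Classifying the question sets that force a jump remains open.

**Connection to training.** Corollary 3.3 suggests that multi-hop performance near the threshold should be concentrated at the two extremes across runs. It would be interesting to test whether gradient training is efficient enough for this to be visible.

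## A Limitations

As in Gu et al., learners see the data distribution and have unlimited computation. Our relations are random bijections, and all entities are equally popular. Theorem 2.5 is informative only when $\Delta$ and $J$ are small compared with the shared costs. Theorem 3.4 uses a specific web model, and we do not optimize $c_*$.

## B Related Works

**Capacity Allocation.** The closest work is Gu et al. (2025), whose framework and knapsack viewpoint we adopt. Li, Gu and Zhang (2026) and Dai and Zheng (2026) derive mixing laws by allocating capacity among domains or skills. We instead derive the allocation problem from the joint law of dependent facts, and prove that its solution can be discontinuous.

**Storage of Facts.** Wang et al. (2026) give rate–distortion limits for random facts. Ravfogel et al. (2026) bound the size of transformers that answer multi-hop questions without error. Theorem 3.2 concerns the cost of partial multi-hop knowledge in any architecture.

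**Tools.** Extracting common information from a triple with small conditional mutual informations goes back to Makarychev et al. (2002). We implement it with the exponential race of Li and El Gamal (2018). The count in Lemma C.3 adapts entropy inequalities for random regular graphs (Bowen, 2010; Backhausz and Szegedy, 2018) to arbitrarily many colors. Appendix D uses the cavity method (Aizenman et al., 2003) and pinning (Montanari, 2008). Inequalities like Lemma D.2 are studied by Shomroni and Ta Shma (2026) and in *Polymatroids on Free Groups*.

## C Proofs of Theoretical Results

### C.1 Proof for the Warmup Case

*Proof of Lemma 2.4.* By first-order optimality, every basis $B$ in the support maximizes $\sum_{i\in B}c_i\phi_i$. Suppose $B\cap S$ does not span some $i\in S$. The circuit in $B\cup\{i\}$ then contains some $j\notin S$. Since $c_j=c_i$ and $\phi_j<\phi_i$, exchanging $j$ for $i$ increases the sum, a contradiction. So $\sum_{i\in B\cap S}c_i=\rho(S)$, and we take expectations. ∎

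### C.2 Proofs for Dependent Facts

Define the knapsack value
$$\Psi(M)=\min\Big\{\sum_i\phi_id_i(1-k_i)+G(m):\ k\in[0,1]^K,\ m\ge0,\ \sum_id_ik_i+m\le M\Big\}.$$

**Lemma C.1.** A learner with $m=I(h;\zeta)$ has loss at least $\sum_i\phi_id_i(1-\kappa_i)+G(m)$, and
$$\sum_id_i\kappa_i^++m\le I(h;\theta)+\Delta+J.$$
Moreover, $F(M)\le\Psi(M-\Delta)$ for $M\ge\Delta$.

*Proof.* The loss bound follows from $\phi_id_i=f_ic_i$. For a basis $B$, let $B'=\{i\in B:\kappa_i>0\}$. Since $H(y_i\mid h)\le\ell_i$,
$$I(h;\xi)\ge H(y_{B'})-\sum_{i\in B'}\ell_i\ge\sum_{i\in B}c_i\kappa_i^+-\Delta.$$
Average over $B$ and use $I(h;\xi)+I(h;\zeta)\le I(h;\theta)+J$.

Some knapsack optimum has $k=1$ on $\{\phi>t\}$, $k$ constant on $\{\phi=t\}$ and $k=0$ elsewhere, for some $t$. Toss an independent coin to store either $y_{\{\phi\ge t\}}$ or $y_{\{\phi>t\}}$, and guess the other items blindly. By Lemma 2.4 this realizes $\kappa=k$ with at most $\sum_id_ik_i+\Delta$ bits of information. On the background, run a separate learner of capacity $m$ whose loss approaches $G(m)$. The combined information is at most the sum. ∎

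*Proof of Theorem 2.5.* Let $M'=M-\Delta>0$, and let $\lambda\ge0$ be a Lagrange multiplier for the convex program $\Psi(M')$. In any optimum $(k,m)$, we have $k_i=1$ if $\phi_i>\lambda$ and $k_i=0$ if $\phi_i<\lambda$. Also, $m$ minimizes $G(m)+\lambda m$, and the budget is tight if $\lambda>0$. With Lemma 2.4 this gives, for $t>0$,
$$\lambda\le t\ \Rightarrow\ M'\ge M_-(t)+\sum_{\phi_i\le t}d_ik_i,\tag{1}$$
$$\lambda\ge t\ \Rightarrow\ M'\le M_+(t)-\sum_{\phi_i\ge t}d_i(1-k_i).\tag{2}$$

Suppose $\Delta=J=\varepsilon=0$. By Lemma C.1, $\kappa\ge0$ and $(\kappa,I(h;\zeta))$ is a knapsack optimum. This also settles the case $M=0$. If $\kappa_i>0$, then $\lambda\le\phi_i$, and (1) gives $M>M_-(\phi_i)$. If $\kappa_i<1$, then $\lambda\ge\phi_i$, and (2) gives $M<M_+(\phi_i)$. This proves parts 1 and 2.

In part 3, $\lambda>t$ would force $M\le M_-(t)$, and $\lambda<t$ would force $M\ge M_+(t)$. Hence $\lambda=t$ and $m=m_-(t)$, and the tight budget gives the claim.

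In general, duality gives
$$\Psi(M')=\sum_id_i\min(\phi_i,\lambda)+\min_m\,(G(m)+\lambda m)-\lambda M'.$$
The learner has loss at most $\Psi(M')+\varepsilon$ and satisfies $\sum_id_i\kappa_i^++I(h;\zeta)\le M'+\eta$. Therefore
$$\sum_id_i\big[\phi_i(1-\kappa_i)+\lambda\kappa_i^+-\min(\phi_i,\lambda)\big]\le\varepsilon+\lambda\eta.$$
The bracket is at least $(\phi_i-\lambda)(1-\kappa_i)$ if $\phi_i\ge\lambda$, and at least $(\lambda-\phi_i)\kappa_i^+$ otherwise. In part 4, (1) gives $\lambda>t$, and the resulting bound $(\varepsilon+\lambda\eta)/(\lambda-s)$ is non-increasing in $\lambda$. In part 5, (2) gives $\lambda<s$. Both parts follow. ∎

*Proof of Proposition 2.6.* Fix $S$. Set $f=1$ on $S$ and $f=\delta$ elsewhere, and take a non-exceptional $\lambda\in(1/3,2/3)$. Comparing the given minimizer with the learner that stores $y_S$ yields
$$(1-\lambda)H(y_S\mid h)+\lambda I(h;\xi\mid y_S)\le\delta\sum_ic_i.$$
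A minimizer has $\ell_i=H(y_i\mid h)$, which therefore tends to $H(y_i\mid y_S)$ as $\delta\to0$. Hence $H(y_i\mid y_S)\in\{0,c_i\}$.

Consider the closure operator $\operatorname{cl}(S)=\{i:H(y_i\mid y_S)=0\}$. If $i\in\operatorname{cl}(S\cup j)\setminus\operatorname{cl}(S)$, then
$$c_i=I(y_i;y_j\mid y_S)=H(y_j\mid y_S)-H(y_j\mid y_S,y_i).$$
This forces $c_j=c_i$ and $j\in\operatorname{cl}(S\cup i)$. So $\operatorname{cl}$ defines a loopless matroid with $c$ constant on circuits. The chain rule gives $H(y_S)=\rho(S)$. ∎

### C.3 Proofs for the Multi-Hop Case

**Lemma C.2.** Let $\mathcal W$ consist of all positive words whose lengths lie in a finite set, and let $p_w$ depend only on length. Then $\phi_w=r/(NR)$ for all $w$. If $R\ge3$ and lengths 1 and 2 occur, then $(\mathcal W,p)$ is balanced.

*Proof.* Cyclically shifting the letters $a_1,\dots,a_R$ splits $\mathcal W$ into orbits. Each orbit has $R$ words with distinct first letters, so it is a basis (Appendix D.1). Picking orbit $O$ with probability $p(O)$ gives $\beta=Rp$. This maximizes $\sum_wp_w\log\beta_w$ subject to $\sum_w\beta_w=R$, which proves the first claim.

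Next, $p(S)=\sum_Op(O)|S\cap O|/R\le\operatorname{rk}(S)/R$, and equality requires $|S\cap O|=\operatorname{rk}(S)$ for every orbit. If $\operatorname{rk}(S)=R$, this means $S=\mathcal W$. If $0<\operatorname{rk}(S)<R$, the set $A$ of letters in $S$ must span $S$. By abelianization, $A$ spans $a_ia_{i+1}$ only if it contains both letters. The orbit of $a_1a_2$ then meets $S$ in fewer than $|A|$ words, so equality fails. ∎

Below, $X$ is uniform on $[N]$ and independent of $(h,\pi)$. We write $\bar H$ and $\bar I$ for entropy and mutual information divided by $\log N$.

**Lemma C.3 (No Approximate Quotients).** Let $R\ge2$. With probability $1-o(1)$, $\pi$ has the following property. For every coloring $C:[N]\to[N]$, the quantities
$$t=\bar H(X\mid C(X)),\qquad\omega=\sum_a\bar H(C(Xa)\mid C(X)),$$
computed with $\pi$ fixed, satisfy $t(1-t)\le O(\omega)+o(1)$, uniformly in $C$.

**Intuitive Explanation.** If the color of an entity predicts the colors of its neighbors, expansion forces the color classes to have similar sizes. Classes of intermediate size would then give a description of $\pi$ that is shorter than its entropy.

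*Proof.* Let $g(x)$ be $\log_N$ of the size of the color class of $x$, so $\mathbb Eg(X)=t$. Define $g_a$ in the same way for the coloring $x\mapsto(C(x),C(xa))$. Both $g(X)-g_a(X)$ and $g(Xa)-g_a(X)$ are nonnegative with mean $\omega_a=\bar H(C(Xa)\mid C(X))$. Hence $\mathbb E|g(X)-g(Xa)|\le2\omega_a$.

With probability $1-o(1)$, the graph with edges $\{x,xa\}$ has edge expansion bounded below by a positive constant (Friedman, 2008). Applying this to the level sets of $g$ gives $\mathbb E|g(X)-t|=O(\omega)$, and so $\mathbb E|g_a(X)-t|=O(\omega)$.

We may assume $t\ge(\log N)^{-1/2}$. By Markov's inequality, the number of distinct pairs $(C(x),C(xa))$ is
$$n_a=\sum_xN^{-g_a(x)}\le N\big(N^{-t/2}+O(\omega/t)\big)=N\big(o(1)+O(\omega/t)\big).$$

Describe $\pi$ in four stages.

1. For each $a$, list these pairs and their multiplicities, using $O(n_a\log N)$ bits.
2. Specify $C$ given its class sizes, among at most $N^{(1-t)N}$ choices.
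3. For each $a$, specify $x\mapsto C(xa)$, among at most $N^{\omega_aN}$ choices.
4. Specify each $\pi_a$, among $\prod_z|C^{-1}(z)|!\le N^{tN}$ choices.

The description has at most $\big(1+(R-1)t+O(\omega/t)+o(1)\big)N\log N$ bits. By counting, only an $O(1/N)$ fraction of all $\pi$ have a description shorter than $R\log N!-\log N$. For the others, $(R-1)(1-t)\le O(\omega/t)+o(1)$. Multiply by $t$. ∎

We use two standard inequalities. First, Markov's inequality gives
$$\mathbb E2^{-Z}\le1\ \Rightarrow\ \mathbb EZ^-\le\log e\ \text{ and }\ \mathbb E|Z|\le\mathbb EZ+3.\tag{3}$$
This applies to every log-likelihood ratio of the true law against another law. Second,
$$H(D\mid C)\le H(D\mid A)+H(D\mid B)+I(A;B\mid C),\tag{4}$$
because $H(D\mid C)\le H(D\mid A)+I(D;A\mid C)$ and $I(D;A\mid C)\le I(B;A\mid C)+H(D\mid B)$.

*Proof of Theorem 3.2.* Replacing $h$ by the uniform guess on $\{\hat\kappa<0\}$ adds at most one bit of information. So assume $\hat\kappa\in[0,1]$. Put
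$$\delta_0=\frac{I(h;\pi)}{RN\log N}-\mathbb E\hat\kappa,\qquad\delta=\max\{\delta_0,(\log N)^{-1/2}\}.$$
It suffices to show that $\delta_0\ge-o(1)$ and $\mathbb E\hat\kappa(1-\hat\kappa)\le O(\delta)+o(1)$. All constants depend only on $(\mathcal W,p)$.

Define the posterior surprisal and its averages by
$$\sigma_w=-\log_N\mathbb P(Xw\mid X,h),\qquad s_w=\mathbb E[\sigma_w\mid h,\pi],\qquad e_w=\mathbb E\sigma_w.$$
Let $\tilde\sigma_w=-\log_Nh(Xw\mid w,X)$, so that $\mathbb E\tilde\sigma_w\ge e_w$.

**Step 1: All question types are known equally well.** For every basis $B$, Proposition 2.2 gives $H(\pi\mid y_B)=O(N)$. By subadditivity,
$$D_B:=\sum_{w\in B}e_w-\frac{\bar H(\pi\mid h)}N\ge-O(1/\log N).$$
The convex hull of the indicator vectors of bases is $\{x\ge0:x(S)\le\operatorname{rk}(S)\ \forall S,\ x(\mathcal W)=R\}$ (Edmonds, 1970). Balance puts $Rp$ in its relative interior. So $Rp=\sum_B\nu_B\mathbf 1_B$ for a probability vector $\nu$ that is positive on every basis. Then
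$$\sum_B\nu_BD_B+R\sum_wp_w(\mathbb E\tilde\sigma_w-e_w)=R\delta_0+O(1/\log N).$$
Consequently $\delta_0\ge-o(1)$ and $|D_B|=O(\delta)$ for all $B$. By (3), also $\mathbb E|\tilde\sigma_w-\sigma_w|=O(\delta)$.

Next, write
$$N\log N\sum_{w\in B}s_w+\log\mathbb P(\pi\mid h)=\log\frac{\mathbb P(y_B\mid h)}{\prod_{w\in B,\,x}\mathbb P(xw\mid h)}-\log\frac1{\mathbb P(\pi\mid y_B,h)}.$$
The left side has mean $D_BN\log N$. The first term on the right obeys (3), and the second is nonnegative with mean $O(N)$. Hence, for every basis, $\sum_{w\in B}s_w$ is within $O(\delta)$ in $L^1$ of the same variable $-\log_N\mathbb P(\pi\mid h)/N$.

Each $w$ can replace some letter in the basis of letters, and $ab$ can replace either $a$ or $b$. Comparing these bases gives
$$\mathbb E|s_w-s_{w'}|=O(\delta),\qquad\mathbb E|1-\hat\kappa-s_w|=O(\delta)\qquad(w,w'\in\mathcal W).\tag{5}$$

**Step 2: Two-hop paths are nearly Markov in every order.** Fix letters $a\ne b$, and set $Y=Xa$ and $Z=Xab$. Given $h$, each of $X,Y,Z$ is uniform. The pairs $(X,Y)$, $(Y,Z)$ and $(X,Z)$ have normalized conditional entropies $1+e_a$, $1+e_b$ and $1+e_{ab}$. The bound on $D_B$ for the basis of letters gives
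$$\bar H(Z\mid X,Y,h)\ge\frac{\bar H(\pi_b\mid\pi_a,h)}N\ge\frac{\bar H(\pi\mid h)}N-\sum_{a'\ne b}e_{a'}\ge e_b-O(\delta),$$
where $a'$ ranges over letters. Together with (5), this yields
$$\bar I(X;Z\mid Y,h)+\bar I(X;Y\mid Z,h)+\bar I(Y;Z\mid X,h)=O(\delta).\tag{6}$$
Since the marginals are uniform,
$$\sigma_{ab}-\sigma_a=\log_N\frac{\mathbb P(X\mid Y,Z,h)}{\mathbb P(X\mid Z,h)}-\log_N\frac{\mathbb P(X\mid Y,Z,h)}{\mathbb P(X\mid Y,h)}.$$
By (3) and (6), $\mathbb E|\sigma_{ab}-\sigma_a|=O(\delta)$.

**Step 3: Extracting a coloring.** Let $U=(U_z)_{z\in[N]}$ be independent standard exponentials, independent of $(h,\pi,X)$. For each $a$, fix one $b\ne a$ and use the triple from Step 2. Put $P_1(z)=\mathbb P(Z=z\mid X,Y,h)$ and
$$W=\arg\min_zU_z/P_1(z).$$
Given $(h,\pi,U)$, this is a function $W=C_a(X)$. The tuple $(h,X,Y,W)$ has the law of $(h,X,Y,Z)$. The minimum value $T$ is a standard exponential independent of this tuple.

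Put $P_2(z)=\mathbb P(Z=z\mid X,h)$. Sort all $z$ by $U_z/P_2(z)$, and let $n$ be the position of $W$. Given $(h,X,Y,W,T)$, each other $U_z$ is $TP_1(z)$ plus a standard exponential. It therefore precedes $W$ with probability at most $P_2(z)TP_1(W)/P_2(W)$. Summing over $z$ and averaging over $T$ gives
$$\mathbb E[n\mid h,X,Y,W]\le1+P_1(W)/P_2(W).$$
By Jensen's inequality and (3), $\mathbb E\log n\le I(Y;Z\mid X,h)+O(1)$. Coding $n$ with probabilities proportional to $1/n$ gives $H(n)\le\mathbb E\log n+O(\log\log N)$. Since $(n,X,h,U)$ determines $W$, and the same argument applies with $Y$ in place of $X$,
$$\bar H(W\mid X,h,U)+\bar H(W\mid Y,h,U)=O(\delta).\tag{7}$$
By (4), $\bar H(W\mid h,U)\le\bar I(X;Y\mid h)+O(\delta)=1-e_a+O(\delta)$.

Let $t_a$ be $\bar H(X\mid C_a(X))$ computed with $(h,\pi,U)$ fixed. Then
$$\mathbb Et_a=1-\bar H(W\mid h,\pi,U)\ge e_a-O(\delta).$$
For an upper bound, let $\sigma'$ be the value at $(x,z)=(X,W)$ of $-\log_N\mathbb P(X=x\mid Z=z,h)$. Entropy is at most cross-entropy, so $t_a\le\mathbb E[\sigma'\mid h,\pi,U]$. The pair $(\sigma',\sigma_a)$ has the law of $(\sigma_{ab},\sigma_a)$, so Step 2 gives $\mathbb E(t_a-s_a)^+=O(\delta)$. Combining the two bounds,
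$$\mathbb E|t_a-s_a|=O(\delta),\qquad\bar H(W\mid h,U)=1-e_a+O(\delta).\tag{8}$$
Finally, $I(X;Y\mid W)\le I(X;Y)+H(W\mid X)+H(W\mid Y)-H(W)$ holds for any random variables. So (7) and (8) give
$$\bar I(X;Y\mid W,h,U)=O(\delta).\tag{9}$$

**Step 4: Colors predict neighboring colors.** In this step all entropies are conditioned on $(h,U)$. Take any $a\ne b$, and let $W=C_a(X)$ and $W'=C_b(Y)$. Since $Y$ is uniform and independent of $(h,\pi,U)$, (7) and (8) also apply to $(Y,Z,W')$. By (4), (6), (7) and (9),
$$\bar H(W'\mid X)\le\bar H(W'\mid Y)+\bar H(W'\mid Z)+\bar I(Y;Z\mid X)=O(\delta),$$
$$\bar H(W'\mid W)\le\bar H(W'\mid X)+\bar H(W'\mid Y)+\bar I(X;Y\mid W)=O(\delta).$$
By (5) and (8), $\bar H(W\mid W')=O(\delta)$ as well.

Write $A\approx A'$ if $\bar H(A\mid A')+\bar H(A'\mid A)=O(\delta)$. This distance satisfies the triangle inequality, and we have shown that $C_a(X)\approx C_b(Xa)$ for $a\ne b$. Given letters $b,b'$, choose $a\notin\{b,b'\}$, which is possible because $R\ge3$. Then $C_b(Xa)\approx C_{b'}(Xa)$, or equivalently $C_b(X)\approx C_{b'}(X)$. So $C=C_{a_1}$ satisfies, for every $a$ and any $b\neq a$,
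$$C(X)\approx C_a(X)\approx C_b(Xa)\approx C(Xa).$$

**Step 5: Conclusion.** Apply Lemma C.3 to $C$. Further conditioning on $\pi$ only reduces entropy, so $\mathbb E\omega=O(\delta)$. Hence $\mathbb E\,t_{a_1}(1-t_{a_1})\le O(\delta)+o(1)$. By (5) and (8), $\mathbb E|t_{a_1}-(1-\hat\kappa)|=O(\delta)$, which finishes the proof. ∎

*Proof of Corollary 3.3.* Let $x=I(h;\pi)/H(\pi)$. Consider the competitor that stores $\pi$ with probability $x$ and otherwise guesses uniformly. On the background it uses a fresh draw from the law of $h$ given $\zeta$. Its information is at most $I(h;\pi)+I(h;\zeta)\le M$, and its loss is lower by $r(x-\mathbb E\hat\kappa)\log N$. So $x\le\mathbb E\hat\kappa+o(1)$. Theorem 3.2 now gives $\mathbb E\hat\kappa^-+c_*\mathbb E\hat\kappa^+(1-\hat\kappa^+)=o(1)$. ∎

*Proof of Theorem 3.4.* Put $k=\hat\kappa^+$ and
$$\iota=\log\frac{\mathbb P(\pi\mid h)}{\mathbb P(\pi)},\qquad\iota'=\log\frac{\mathbb P(\zeta\mid\pi,h)}{\mathbb P(\zeta)},\qquad g_j=\big(1+\log_Nh(\zeta_j\mid j)\big)^+.$$
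We claim that, up to errors that are $o(N\log N)$ in probability,
$$\iota+\iota'\le M,\qquad\iota'\ge\log N\sum_jg_j,\qquad\iota\ge\gamma(k)RN\log N.\tag{10}$$

The first inequality follows from $\iota+\iota'\le-\log\mathbb P(h)$ and $\mathbb E[1/\mathbb P(h)]\le2^M$. For the second, note that $N^{g_j}\le1+Nh(\zeta_j\mid j)$. Changing measure to make $\zeta$ independent of $(h,\pi)$ gives $\mathbb E[2^{-\iota'}\prod_jN^{g_j}]\le2^{LN}$. In both cases we conclude by Markov's inequality.

For the third, let $\mathcal E=\{\iota<\gamma(k)RN\log N\}$. Let $h'$ equal $h$ on $\mathcal E$, and otherwise a new symbol $\bot$ that guesses uniformly. Bounding mutual information by relative entropy to the reference law $\frac12\mathbb P_h+\frac12\delta_\bot$ gives $I(h';\pi)\le\mathbb E[\iota\mathbf 1_{\mathcal E}]+1$. Theorem 3.2 for $h'$ then yields $\mathbb E(\gamma(k)RN\log N-\iota)^+=o(N\log N)$.

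By (10), $\sum_jg_j/N\le\mu-R\gamma(k)+o_{\mathbb P}(1)$. Web fact $j$ has loss at least $(1-g_j)\log N$, where $g_j\in[0,1]$, and $q$ is non-increasing. So the expected loss divided by $\log N$ is at least
$$\mathbb E\Phi(k)+r\,\mathbb E\hat\kappa^--o(1),\qquad\Phi(t)=r(1-t)+(1-r)\int_{\mu-R\gamma(t)}^Lq.$$
Storing only the most frequent web facts attains $\Phi(0)+o(1)$. Storing $\pi$ first and web facts in the remaining bits attains $\Phi(1)+o(1)$.

Let $A(t)=\int_{\mu-R\gamma(t)}^\mu q$. For $0<t<1$,
$$\frac{(1-t)A(t)}{t\,(A(1)-A(t))}\ge\frac{1+c_*-c_*t}{1-c_*t}\cdot\frac{q(\mu)}{q(\mu-R)}>1.$$
Thus $A(t)>tA(1)$, which means $\Phi(t)>(1-t)\Phi(0)+t\Phi(1)$. Also,
$$\Phi(1)-\Phi(0)=(1-r)\int_{\mu-R}^\mu q-r.$$
In each case of the theorem, the stated endpoint is therefore the unique minimizer of the continuous function $\Phi$. Near-optimality forces $k$ to converge to it in probability, and $\mathbb E\hat\kappa^-\to0$. ∎

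## D Proof of Proposition 2.2

### D.1 The Matroid

The Cayley tree of $\mathbb F$ has edges $g\to ga$. Its finite rational 1-chains form a free left $\mathbb{QF}$-module of rank $R$. Let $[w]$ be the chain of the path from $1$ to $w$. The ring $\mathbb{QF}$ embeds in Linnell's skew field $\mathcal D$. We use two known results.

- **Jaikin-Zapirain (2024, Corollary 1.2).** If a finitely generated subgroup of $\mathbb F$ lies in no subgroup of smaller rank, then the chains of a free basis of it are linearly independent over $\mathcal D$.
- **Kielak (2020, Theorem 5.2, for a two-term complex over $\mathbb F$).** Suppose a map of finitely generated free $\mathbb{QF}$-modules becomes bijective over $\mathcal D$. Then there are a finite-index subgroup $\mathbb F'$ and an epimorphism $\psi:\mathbb F'\to\mathbb Z$ such that the map becomes surjective after tensoring over $\mathbb{QF}'$ with the Novikov ring. This ring consists of formal rational sums over $\mathbb F'$ with finitely many terms below each value of $\psi$.

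Let $m$ be the $\mathcal D$-rank of $\{[w]:w\in S\}$. The chains of the generators of a subgroup span the chains of all its elements over $\mathbb{QF}$, so $m\le\operatorname{rk}(S)$.

Conversely, start from the subgroup generated by $m$ independent words of $S$, and add the other words one at a time. Each addition gives a subgroup of rank at most $m+1$ whose chains have $\mathcal D$-rank $m$. By the first result it lies in a subgroup of rank $m$, with which we continue. Hence $\operatorname{rk}(S)=m$. So $\operatorname{rk}$ is a matroid rank function, without loops since $[w]\ne0$ for $w\ne1$.

For Lemma C.2, take $R$ positive words with distinct first letters and send every letter to one variable $z$. Their chains become a polynomial matrix that is a permutation matrix at $z=0$. It has rank $R$ over $\mathbb Q(z)$, so the words lie in no subgroup of smaller rank.

The permutations of the generators of a subgroup containing $S$ determine $y_S$, so $H(y_S)\le\operatorname{rk}(S)\log N!$. A maximal independent subset of $S$ can be completed with letters to $R$ independent words, and each letter adds at most $\log N!$ to the entropy. It therefore remains to prove, for independent words $B=\{w_1,\dots,w_R\}$, that
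$$H(y_B)\ge R\log N!-O(\sqrt N\log^2N).\tag{11}$$

### D.2 An Entropy Inequality

Let $Q$ be a finite set with a right $\mathbb F$-action. Label its edges $u\to ua$ by elements of a group. The *holonomy* at $(u,j)$ is the product of the labels along the path spelling $w_j$ from $u$, where backward edges contribute inverses.

**Lemma D.1.** For every $\epsilon>0$ there are such a set $Q$ and at most $\epsilon|Q|$ edges whose labels, together with all holonomies, determine the labeling, for any group.

*Proof.* Apply Kielak's theorem to the map sending the $j$-th basis vector to $[w_j]$. Give the tree vertices integer heights with $\operatorname{ht}(g'g)=\psi(g')+\operatorname{ht}(g)$ for $g'\in\mathbb F'$. An edge has the height of its initial vertex.

By surjectivity, each edge $e$ is a formal combination of paths $g[w_j]$, with finitely many below each height. Truncating this sum expresses $e$ as a finite combination of such paths and of edges with heights in $(\operatorname{ht}(e),\operatorname{ht}(e)+L_0]$. One $L_0$ serves all $e$, since there are finitely many $\mathbb F'$-orbits of edges. Taking boundaries shows that the endpoints of $e$ are connected by these higher edges and by steps $g\leftrightarrow gw_j$.

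Let $Q=\psi^{-1}(n\mathbb Z)\backslash\mathbb F$, and lift its labeling to the tree. In a tree, the product of the labels along a path depends only on its endpoints. So the label of $e$ is determined by the holonomies and the labels on the next $L_0$ heights. By downward induction, the labels at heights $1,\dots,L_0$ modulo $n$ suffice. There are $RL_0|Q|/n$ such edges, and we take $n$ large. ∎

Let $\Gamma$ be a wedge of $R$ loops at a vertex $o$, where loop $j$ spells $w_j$ and inverse letters give backward edges. Write $V$ for its vertices and $E_a$ for its edges $e:e^-\to e^+$ with letter $a$. For $Z\in\Omega^V$, put $Z^a=(Z_{e^-})_{e\in E_a}$.

**Lemma D.2.** Let $\Omega$ be finite, and let $Z\in\Omega^V$ have a rational law and uniform coordinates. Suppose there are permutations $Y_e$ of $\Omega$ such that $(Z_{e^-}Y_e)_{e\in E_a}$ and $(Z_{e^+})_{e\in E_a}$ have the same law for each $a$. Then
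$$\sum_aH(Z^a)\ge H(Z)+(R-1)\log|\Omega|.$$

*Proof.* Let $t$ be a common denominator of the law. Let $\mathcal X$, $\mathcal T$ and $\mathcal T_a$ be the sets of length-$t$ sequences whose empirical laws are those of $Z_o$, $Z$ and $Z^a$. The group $S_t$ acts transitively on each set by permuting positions. This action commutes with the symbolwise action of $Y_e$.

Label the edges of $Q$ by independent uniform $g(u,a)\in S_t$. We count the maps $z:V\times Q\to\mathcal X$ that satisfy
$$z(e^+,ua)=z(e^-,u)\,Y_e\,g(u,a)\qquad\text{for all }a,\ e\in E_a,\ u\in Q.$$
A map with $z(\cdot,u)\in\mathcal T$ for all $u$ meets the constraints at $(u,a)$ with probability $1/|\mathcal T_a|$, independently over $(u,a)$. So the expected count is at least $(|\mathcal T|/\prod_a|\mathcal T_a|)^{|Q|}$.

A solution is determined by $z(o,\cdot)$. Each choice of $z(o,\cdot)$ confines each of the $R|Q|$ holonomies to $t!/|\mathcal X|$ values. By Lemma D.1, the expected count is thus at most $|\mathcal X|^{(1-R)|Q|}(t!)^{\epsilon|Q|}$.

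Take $|Q|$-th roots and let $\epsilon\to0$ to obtain $|\mathcal T||\mathcal X|^{R-1}\le\prod_a|\mathcal T_a|$. Then take logarithms, divide by $t$ and let $t\to\infty$. ∎

### D.3 Adding One Entity at a Time

Take uniform $\pi_a\in S_n$ and uniform permutations $\tau_v\in S_n$ ($v\in V$) fixing $1,\dots,T$, all independent. Permutations act on the right. Put
$$Y_e=\tau_{e^-}^{-1}\pi_a\tau_{e^+}\ \ (e\in E_a),\qquad Z(x)=(x\tau_v)_{v\in V},\qquad\mathcal H(n,T)=H(Y).$$
The family $Y$ is determined by its $|V|-1$ entries on a spanning tree and by the loop products $\tau_o^{-1}w_j(\pi)\tau_o$, which have the law of $y_B$. Therefore
$$\mathcal H(N,0)\le(|V|-1)\log N!+H(y_B).\tag{12}$$

**Pinning.** Let $x_1,\dots,x_j$ be distinct uniform elements of $\{T+1,\dots,n\}$. For a permutation $\chi$ fixing $1,\dots,T$, the substitution $(\pi_a,\tau_v)\mapsto(\chi\pi_a\chi^{-1},\chi\tau_v)$ preserves $Y$ and the law. So we may take $x_i=T+i$.

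The tuple $(Z(x_i))_{i\le j}$ has entropy $|V|\sum_{i<j}\log(n-T-i)$. Given this tuple, $Y$ is a relabeled copy of the model with parameters $(n,T+j)$. Hence
$$H\big((Z(x_i))_{i\le j}\mid Y\big)=\sum_{i=0}^{j-1}g(n,T+i),\tag{13}$$
where
$$g(n,T):=|V|\log(n-T)+\mathcal H(n,T+1)-\mathcal H(n,T).$$
The case $j=1$ shows that $0\le g(n,T)\le|V|\log(n-T)$. In particular, $\mathcal H$ is non-increasing in $T$.

**Insertion.** Add a point $0$ fixed by all the permutations. Draw independent uniform $x_a\in\Omega=\{0,\dots,n\}$, and replace $\pi_a$ by $(0\ x_a)\pi_a$. This gives the model with parameters $(n+1,T+1)$.

The new $Y_e$ is $(0\ \ x_a\tau_{e^-})Y_e$, and this factorization is unique. Writing $u=H(Z(x_a)\mid Y)$, we obtain
$$\begin{aligned}\mathcal H(n+1,T+1)-\mathcal H(n,T)&=H\big((Z(x_a)^a)_a\mid Y\big)\\&\ge H\big((Z(x_a))_a\mid Y\big)-\sum_a\big[u-H(Z(x_a)^a\mid Y)\big]\\&\ge H\big((Z(x_a))_a\mid Y\big)-(R-1)u+(R-1)\log(n+1).\end{aligned}\tag{14}$$
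The last step is Lemma D.2, applied conditionally on $Y$. Its hypotheses hold because $Z(x)_{e^-}Y_e=Z(x\pi_a)_{e^+}$ and $x\pi_a$ is uniform whenever $x$ is.

**Summation.** Let $T_0=\lceil\sqrt N\rceil$, $0\le T<T_0$ and $2T_0\le n<N$. With probability $1-O(T_0/n)$, the $x_a$ are distinct and exceed $T$. Conditioning on this event and using (13) gives
$$H\big((Z(x_a))_a\mid Y\big)\ge\sum_{i=0}^{R-1}g(n,T+i)-O(T_0\log N/n).$$
Revealing $\min(x_a,T+1)$ gives $u\le g(n,T)+O(T_0\log N/n)$. Substituting both bounds into (14) and using the definition of $g$,
$$\begin{aligned}\mathcal H(n+1,T+1)-\mathcal H(n,T+1)\ge{}&(|V|+R-1)\log(n-T)\\&+\sum_{i=0}^{R-1}\big[g(n,T+i)-g(n,T)\big]-O(T_0\log N/n).\end{aligned}$$
When we average over $T<T_0$, the sum telescopes to $O(\log N/T_0)$. We then sum over $n$, using $\mathcal H(N,0)\ge\mathcal H(N,T+1)$ and $\mathcal H(2T_0,T+1)\ge0$, to obtain
$$\mathcal H(N,0)\ge(|V|+R-1)\log N!-O(\sqrt N\log^2N).$$
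Together with (12), this proves (11). Stirling's formula completes the proof of Proposition 2.2. ∎
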